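# Nonparametric Regression with Unknown Scale and Dependent Errors: Minimax Rates when the Error Spectrum Has Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the model $Y_i=\theta(X_i)+\sigma(X_i)u_i$, where $\theta$ and $\sigma$ are unknown Lipschitz functions of orders $\gamma_\theta,\gamma_\sigma\in(0,1]$. The covariates are i.i.d. in a semi-metric space, have polynomial small ball probabilities, and are independent of the errors. We find the exact order of the minimax $L^2$ risk for stationary Gaussian errors whose spectral density is comparable to a function with finitely many power-type zeros, at least one of order greater than one. This covers ARMA errors with a unit moving average root. The rate is polynomially faster than for independent errors. When $\gamma_\sigma<\gamma_\theta$, its exponent depends on the smoothness of the scale. One equivariant estimator, which uses the Lipschitz orders but not the spectral density, attains this rate. It also converges uniformly and almost completely at the same rate up to a factor $\sqrt{\log n}$. The upper bounds extend to sub-Gaussian linear errors.

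**Keywords:** Scale function; Dependent errors; Functional covariate; Minimax rate; Interpolation of stationary sequences

**MSC 2010 No.:** 62G08, 62G20, 62M10

## 1. Introduction

Regression on a functional covariate is usually studied through local smoothing (Ferraty and Vieu (2006)). Local M-estimators were introduced in this setting by Azzedine et al. (2008), and Boente and Vahnovan (2015) allowed for an unknown scale. Mebsout et al. (2020) considered an unknown scale together with strongly mixing observations. For small ball probabilities of order $h^\nu$, the best value of their uniform bound is $(\log n/n)^{\gamma/(2\gamma+\nu)}$, where $\gamma=\min(\gamma_\theta,\gamma_\sigma)$. See Matsuoka and Torrent (2026) for recent work on dependent functional data.

This bound raises two questions. Is the rate for independent data the best that one can hope for under mixing? Does the smoothness of the scale really matter for estimating $\theta$?

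Earlier results suggest that the first answer is yes and the second is no. For independent Gaussian errors, the optimal $L^2$ rate is Stone's (1982) rate $n^{-\gamma_\theta/(2\gamma_\theta+\nu)}$, and local averaging attains it for every bounded scale. Correlation changes the rate when the covariate is time itself (Hall and Hart (1990), Beran and Feng (2002)), but a random design separates neighbours in time from neighbours in space. For such designs and Gaussian errors, Yang (2001) showed that the minimax rate is the slower of the independent rate and the rate for estimating a constant. His result assumes that the trace of the inverse covariance matrix is of order $n$. Corrections based on neighbouring residuals (Wang (2003), Xiao et al. (2003)) improve the variance by a constant factor, as does adaptation to a regular error density (Young et al. (2026)). Faster rates are known to arise from irregular error densities (Meister and Reiß (2013)).

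We show that both answers are reversed when the spectral density of the errors has a zero of order greater than one. For example, take $X_i$ uniform on $[0,1]$, $\gamma_\theta=1$, and the 1-dependent Gaussian errors $u_i=(\varepsilon_i-\varepsilon_{i-1})/\sqrt2$. The minimax $L^2$ rate is then
$$
n^{-\frac{1+2\gamma_\sigma}{3(1+\gamma_\sigma)}} .
$$
It moves from Stone's rate $n^{-1/3}$ to $n^{-1/2}$ as $\gamma_\sigma$ increases from 0 to 1. With a known scale, $n^{-1/2}$ is attainable for every $\gamma_\sigma$. An unknown scale therefore costs a power of $n$, although location and scale are orthogonal for the Fisher information.

The gain comes from Kolmogorov's (1941) theorem that, for such spectra, each error is determined by all the others. In regression the other errors are known only through estimates of $\theta$ and $\sigma$, so the attainable accuracy solves a fixed point equation. Our estimator iterates a residual correction of the kind used by Wang (2003) and Xiao et al. (2003). Its error recursion resembles the state evolution of Donoho et al. (2009). The lower bound shows that small unknown fluctuations of the scale hide the directions in which the noise is weak. It uses random matrix universality much as Chenakkod et al. (2024) do for sparse embeddings.

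Our assumptions are narrower than those of the robust literature. The dependence lies in the errors only, and the errors have light tails. No resistance to outliers is claimed.

Section 2 defines the estimator. Section 3 gives its rates and the lower bounds. Section 4 treats moving average errors and the case of a known scale.

## 2. Basic definitions and notation

Let $(\mathcal F,d)$ be a semi-metric space, where $d$ is symmetric and satisfies the triangle inequality. We observe
$$
Y_i=\theta(X_i)+\sigma(X_i)u_i,\qquad i=1,\dots,n, \tag{1}
$$
together with the $X_i$, whose law $\mu$ is carried by a compact set $S$. The errors are stationary and centred, with variance one. Their spectral density $f$ is normalized by $\mathbb Eu_0u_t=\pi^{-1}\int_0^\pi f(\lambda)\cos(t\lambda)\,d\lambda$.

Put $\Lambda=\log n$ and $\gamma=\min(\gamma_\theta,\gamma_\sigma)$. For a function $g$ on $S$, let $\|g\|_2$ be its norm in $L^2(\mu)$, and let
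$$
[g]=\|g\|_2+\Lambda^{-1/2}\|g\|_\infty .
$$
For a vector $y$ indexed by an interval $T$ of integers, $\bar y$ is its average over $T$, and
$$
y^\circ=y-\bar y,\qquad |y|_r=\big(\overline{|y|^r}\big)^{1/r},\qquad |y|_*=|y|_4+\Lambda^{-2}\max_{i\in T}|y_i| .
$$
For each dyadic $h\le1$, fix a maximal set $x_1,\dots,x_D\in S$ with mutual distances at least $h$. Assigning each point to its nearest $x_j$, with ties broken by index, gives a partition $\mathcal P_h$ of $S$ into cells $\Delta_j$.

Fix an even $C^\infty$ function $W$ that vanishes outside $(-1,1)$, with $0\le W\le1=W(0)$. A *filter* for the size $m$ is a sequence
$$
a_t=W(t/p)\cos(t\lambda),\qquad p\in\mathbb N,\quad 1\le p\le m\Lambda^{-20},\quad \lambda\in\{0,\pi/m,\dots,\pi\}.
$$
Write $(a*y)_i=\sum_ta_ty_{i+t}$ and $\|a\|^2=\sum_ta_t^2\le2p$. Since $a_0=1$, the quantity $y_i-(a*y)_i$ is an interpolation of $y_i$ from its neighbours.

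**The estimator.** Let $K=\lfloor\sqrt\Lambda\rfloor$ and $m_l=\lfloor2^{l-K}n/6\rfloor$ for $0\le l\le K$. Cut consecutive blocks of lengths $3m_0,\dots,3m_K$ from the sample. Stage $l$ uses block $l$. There $m=m_l$, $T$ is the middle third of the block, and all averages and regressions use the indices in $T$. Each stage $l<K$ returns a standardization $y\mapsto\tau(x)y+\kappa(x)$ and a number $\delta_l$.

At stage 0, let $h_0$ be the smallest dyadic number not below $m_0^{-1/(2\gamma+\nu)}$. In each cell of $\mathcal P_{h_0}$, standardize by the mean and standard deviation of the responses. Put $\delta_0=\Lambda h_0^\gamma$.

At stage $l\ge1$, proceed as follows.

1. Compute the residuals $e_i=\tau(X_i)Y_i+\kappa(X_i)$ from the previous standardization.
2. Choose the filter $a$ that minimizes $s(a)=|(a*e)^\circ|_*+\Lambda\delta_{l-1}$. Call the minimum $s$, and put $z=e-(a*e)^\circ$.
3. Let $\gamma'=\gamma$ if $l<K$, and $\gamma'=\gamma_\theta$ if $l=K$. Let $h$ be the smallest dyadic number with
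$$
h\ge\max\big\{(s^2/m)^{1/(2\gamma'+\nu)},\ (\Lambda^{20}/m)^{1/\nu}\big\}. \tag{2}
$$
4. If $l<K$, regress $z_i$ on $(Y_i,1)$ by least squares in each cell of $\mathcal P_h$. The coefficients are the new $(\tau,\kappa)$. Put $\delta_l=h^\gamma$.
5. If $l=K$, let $\hat\beta=\sum_{i\in T}W_ie_i$. Here the weights sum to one and are proportional to $W(2(i-i_0)/m)$, where $i_0$ is the midpoint of $T$. On each cell of $\mathcal P_h$, define $\hat\theta$ as the average of
$$
Y_i^*=Y_i-(z_i-\hat\beta)/\tau(X_i).
$$

Ties are broken in a fixed order. If a step is undefined, put $\hat\theta\equiv Y_1$. The estimator is equivariant under affine changes of the response. The only model parameters that it uses are $\nu$, $\gamma_\theta$ and $\gamma_\sigma$.

## 3. Main results

The letters $c,C$ denote positive constants that do not depend on $n$ or on $(\theta,\sigma)$. A bound holds *with overwhelming probability* (w.o.p.) if, for each $q>0$, it fails with probability at most $n^{-q}$ for large $n$, with constants that may depend on $q$. Polynomially many such bounds, with common constants, hold simultaneously w.o.p.

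We use the following assumptions. The constant $A\ge2$ may differ from one to the next.

**(H1)** The $X_i$ are i.i.d. and independent of $(u_i)$. For some $\nu>0$, all $x\in S$ and all $h\in(0,1]$,
$$
A^{-1}h^\nu\le\mu(B(x,h))\le Ah^\nu .
$$

**(H2)** The pair $(\theta,\sigma)$ belongs to the class $\Theta$ defined by $|\theta|\le A$, $A^{-1}\le\sigma\le A$ and
$$
|\theta(x)-\theta(x')|\le A\,d(x,x')^{\gamma_\theta},\qquad |\sigma(x)-\sigma(x')|\le A\,d(x,x')^{\gamma_\sigma},
$$
where $\gamma_\theta,\gamma_\sigma\in(0,1]$.

**(H3)** We have $u_i=\sum_{t\in\mathbb Z}\vartheta_t\varepsilon_{i-t}$ with $\sum\vartheta_t^2=1$. The $\varepsilon_t$ are i.i.d. and centred, with variance one and $\mathbb E\exp(\varepsilon_0^2/A^2)\le2$.

**(H4)** For some $\lambda_*\in[0,\pi]$, $k>1/2$ and $k_0\in[0,k]$, we have on $[0,\pi]$
$$
f(\lambda)\le A|\lambda-\lambda_*|^{2k}\qquad\text{and}\qquad f(\lambda)\le A\lambda^{2k_0}.
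$$

**(H5)** The errors are Gaussian, $f\le A$, and $\int_0^\pi f^{-\varkappa}<\infty$ for some $\varkappa\in(0,1]$.

By (H1), the partition $\mathcal P_h$ has $D\asymp h^{-\nu}$ cells, each of probability of order $1/D$.

Besides the Hoeffding, Bernstein and Hanson–Wright inequalities (Vershynin (2018)) and the matrix Bernstein and Khintchine inequalities (Tropp (2015)), we use four published results. In each of them $x\ge1$.

**(T1)** (Bousquet (2002).) Let $Z$ be a sum of independent centred vectors of norm at most $b$ in a finite-dimensional normed space. Suppose that every linear functional of norm one gives $Z$ a variance at most $v$. Then $\|Z\|\le2\mathbb E\|Z\|+C(\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$.

**(T2)** (de la Peña and Montgomery-Smith (1995).) Let $(X_i)$ be independent, let $(X_i')$ be an independent copy, and let $g_{ij}$ take values in a Banach space. For $t>0$,
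$$
\mathbb P\Big(\Big\|\sum_{i\ne j}g_{ij}(X_i,X_j)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}g_{ij}(X_i,X'_j)\Big\|\ge t\Big).
$$

**(T3)** (Talagrand's comparison theorem; Vershynin (2018), Section 8.6.) Let $L$ be a bounded linear map from $\ell^2$ to a finite-dimensional normed space. Let $\varepsilon$ be as in (H3), and let $g$ be a standard Gaussian sequence. Then $\|L\varepsilon\|\le C(\mathbb E\|Lg\|+\|L\|\sqrt x)$ with probability at least $1-2e^{-x}$.

**(T4)** (Brailovskaya and van Handel (2024), norm universality, applied to the Hermitian dilation.) Let $Z$ be a sum of independent centred $d_1\times d_2$ matrices of norm at most $b$. Suppose that $\mathbb E(y^\top Zy')^2\le v$ for all unit vectors $y,y'$. Put $N=d_1+d_2$, and let $G$ be the centred Gaussian matrix with the same covariance as $Z$. With probability at least $1-Ne^{-x}$,
$$
\|Z\|\le\mathbb E\|G\|+C\big(\sqrt{vx}+(bvNx^2)^{1/3}+bx\big).
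$$
A net argument gives $\mathbb E\|G\|\le C\sqrt{vN}$. By Young's inequality, the right side is therefore at most $C(\sqrt{v(N+x)}+bx^2)$.

### 3.1. Convergence rates

Define
$$
J_n=n^{\frac{2\gamma+\nu}{\gamma/k+\nu}},\qquad r_n=J_n^{-\frac{\gamma_\theta}{2\gamma_\theta+\nu}}+n^{-k_0-1/2}. \tag{3}
$$
The number $J_n$ is an effective sample size. It exceeds $n$ by a power of $n$, because $k>1/2$. The second term of $r_n$ is the cost of estimating the overall level of $\theta$.

**Theorem 3.1.**

Assume (H1)–(H4). Uniformly over $\Theta$, we have $\|\hat\theta-\theta\|_\infty\le Cr_n\sqrt{\log n}$ w.o.p. In particular,
$$
\sup_{x\in S}|\hat\theta(x)-\theta(x)|=O_{a.co}\big(r_n\sqrt{\log n}\big).
$$
If $\hat\theta$ is truncated to $[-A,A]$, then $\sup_\Theta\mathbb E\|\hat\theta-\theta\|_2^2\le Cr_n^2$.

**Proof:**

Note that $m_l=n^{1-o(1)}$ for all $l$. We first collect the properties of the errors that are needed.

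**Lemma 3.1.**

The following hold w.o.p. for every stage.

a) We have $\max_{i\le n}|u_i|\le C\sqrt\Lambda$. On each interval of $m$ indices in $\{1,\dots,n\}$,
$$
|\bar u|+|\overline{u^2}-1|\le C\sqrt{\Lambda/m},\qquad \overline{u^4}\le C .
$$

b) For each admissible $p$, some filter with this $p$ satisfies $|a*u|_*\le Cp^{1/2-k}$.

Moreover, $L_m=\sum_{i\in T}W_iu_i$ satisfies $\mathbb EL_m^2\le Cm^{-2k_0-1}$, and $|L_m|\le C\sqrt\Lambda\,m^{-k_0-1/2}$ w.o.p.

**Proof:**

Linear forms in $\varepsilon$ are sub-Gaussian, and $f$ is bounded. Together with the Hanson–Wright inequality, this gives a), except for the fourth moment.

Let $y$ be a stationary linear sequence in $\varepsilon$ with variance at most $v$ and spectral density at most $Cpv$, where $p\le m\Lambda^{-20}$. The map $\varepsilon\mapsto y$ has norm at most $\sqrt v$ into the maximum norm and at most $C\sqrt{pv/m}$ into $|\cdot|_2$. Hence its norm into $|\cdot|_4$ is at most $C\sqrt v(p/m)^{1/4}$. By (T3) and the sub-Gaussian tail bound, $|y|_*\le C\sqrt v$ w.o.p. Taking $y=u$ and $p=1$ completes a).

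For b), take $|\lambda-\lambda_*|\le\pi/m$. Since $W$ is smooth, the transfer function of $a$ is bounded at $t\in[0,\pi]$ by $C_jp(1+p|t-\lambda|)^{-j}$, for every $j$. The spectral density of $a*u$ is thus at most $Cp^{2-2k}(1+p|t-\lambda|)^{-2}$. Apply the preceding paragraph with $v=Cp^{1-2k}$.

Finally, the transfer function of $(W_i)$ is bounded by $C_j(1+m|t|)^{-j}$, and $f(t)\le At^{2k_0}$. This gives the claims on $L_m$. ∎

We now fix errors that satisfy Lemma 3.1. At stage $l$ we also condition on the earlier blocks, so that only the covariates of block $l$ are random. Put
$$
\alpha=\tau\sigma,\qquad\beta=\tau\theta+\kappa .
$$
Let $\alpha_0,\beta_0$ be their $\mu$-means and $\tilde\alpha,\tilde\beta$ their centred parts. Then
$$
e_i=\alpha_0u_i+\beta_0+\zeta_i,\qquad \zeta_i=\tilde\alpha(X_i)u_i+\tilde\beta(X_i),
$$
and the $\zeta_i$ are independent and centred.

For a filter $a$, let $a'$ be $a$ with its central coefficient replaced by zero. Put $w=\alpha_0(a*u)^\circ+a'*\zeta$. Direct substitution gives
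$$
z=\alpha_0u+\beta_0+\bar\zeta-w^\circ. \tag{4}
$$

Given fixed functions $g_1,g_2$ bounded by $C$, put
$$
\xi_{ij}=\mathbb I_{\Delta_j}(X_i)\big(g_1(X_i)+g_2(X_i)u_i\big).
$$
Let $G(y)$ be the function that equals $\frac Dm\sum_{i\in T}(\xi_{ij}-\mathbb E\xi_{ij})y_i$ on $\Delta_j$.

**Lemma 3.2.**

Let $\Lambda\le D\le Cm\Lambda^{-20}$.

a) For a nonrandom vector $y$, we have $[G(y)]\le C|y|_*\sqrt{D/m}$ w.o.p.

Suppose further that $|\alpha_0-1|\le1/2$ and $\|\tilde\alpha\|_\infty+\|\tilde\beta\|_\infty\le\Lambda\delta$, where $\delta=\delta_{l-1}$. Put
$$
E=\|\tilde\alpha\|_2+\|\tilde\beta\|_2,\qquad B=\|a\|E+\Lambda\delta,\qquad U=|(a*u)^\circ|_* .
$$
Then w.o.p., for all filters $a$:

b) $c(U+B)\le s(a)\le C(U+B)$ and $|w|_*\le Cs(a)$;

c) $[G(w)]\le Cs(a)\sqrt{D/m}$.

**Proof:**

*Part a).* On one cell, $G(y)$ has variance at most $C(D/m)\overline{(1+u^2)y^2}\le C(D/m)|y|_4^2$. Its summands are bounded by $C(D/m)\Lambda^{5/2}|y|_*$. Bernstein's inequality gives $\|G(y)\|_\infty\le C|y|_*\sqrt{D\Lambda/m}$.

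The variance bound also gives $\mathbb E\|G(y)\|_2\le C|y|_*\sqrt{D/m}$. Now apply (T1) in $L^2(\mu)$ with
$$
v=C|y|_*^2/m,\qquad b=C\sqrt D\,\Lambda^{5/2}|y|_*/m,\qquad x=C\Lambda .
$$

*Part b).* Write $y=a*\zeta$. Each $y_i$ has variance at most $C\Lambda B^2$ and summands bounded by $C\sqrt\Lambda B$. Hence $\max|y_i|\le C\Lambda^2B$ w.o.p. Lemma 3.1 a), applied on the translates of $T$, gives
$$
\mathbb E\,\overline{y^2}\ge c\|a\|^2E^2,\qquad
\mathbb E\,\overline{y^4}\le C\big(\|a\|^4E^4+\|a\|^2E^2\Lambda^2\delta^2\big)\le CB^4 .
$$

Within a residue class modulo $2p$, the $y_i$ are independent, and each class has at least $c\Lambda^{20}$ members. Truncate the $y_i$ at $C\Lambda^2B$. This changes their moments negligibly, since $|y_i|\le n\Lambda B$ always. Hoeffding's inequality in each class gives, w.o.p.,
$$
|\overline{y^r}-\mathbb E\overline{y^r}|\le CB^r/\Lambda\quad(r=1,2,4),\qquad
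|\overline{(a*u)^\circ y}|\le CUB/\Lambda .
$$
Thus $|a*\zeta|_*\le CB$. The same argument gives $|a'*\zeta|_*\le CB$.

Since $(a*e)^\circ=\alpha_0(a*u)^\circ+y^\circ$, the triangle inequality yields $s(a)\le C(U+B)$ and $U\le C(s(a)+B)$. Expanding the square gives
$$
s(a)^2\ge|(a*e)^\circ|_2^2+\Lambda^2\delta^2\ge cB^2-C(B^2+UB)/\Lambda .
$$
Inserting the bound on $U$, we obtain $B\le Cs(a)$ for large $n$. This proves b).

*Part c).* Part a) bounds $G((a*u)^\circ)$. Since $a'_0=0$, the function $G(a'*\zeta)$ is a sum over pairs of distinct indices. By (T2), we may compute $\zeta$ from an independent copy of the covariates. Conditionally on that copy, part a) applies to $y=a'*\zeta$, and $|y|_*\le CB$ w.o.p. Hence $[G(w)]\le C(U+B)\sqrt{D/m}$, and b) concludes. ∎

We prove by induction that w.o.p., after each stage $l<K$,
$$
[\tilde\alpha]+[\tilde\beta]\le C_1\delta_l,\qquad \delta_l\le\delta_0,\qquad |\alpha_0-1|\le(l+1)n^{-c}, \tag{5}
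$$
with $C_1$ independent of $l$. For large $n$, (5) implies the hypotheses of Lemma 3.2, whose constants do not involve $C_1$. We apply that lemma simultaneously to all filters and all admissible dyadic $h$. Write $\theta_j=\theta(x_j)$ and $\sigma_j=\sigma(x_j)$.

*Stage 0.* Lemma 3.2 a), with $y=1$ and $y=u$, gives at every stage
$$
\frac Dm\sum_{i\in T,\ X_i\in\Delta_j}u_i^r=D\mu(\Delta_j)\,\overline{u^r}+O\big(\sqrt{D\Lambda/m}\big),\qquad r=0,1,2. \tag{6}
$$
Also, for $X_i\in\Delta_j$,
$$
Y_i=\theta_j+\sigma_ju_i+O\big(h^\gamma(1+|u_i|)\big). \tag{7}
$$
At stage 0, the cell means and standard deviations are therefore within $C\sqrt\Lambda h_0^\gamma$ of $\theta_j$ and $\sigma_j$. Hence $\|\alpha-1\|_\infty+\|\beta\|_\infty=o(\delta_0)$, and (5) holds.

*The selected filter.* Put $\rho_m=m^{-\gamma/(\gamma/k+\nu)}$, so that
$$
J_m=m\rho_m^{1/k-2}=\rho_m^{-2-\nu/\gamma}.
$$
At stage $l\ge1$, let $\delta'=\max(\delta_{l-1},\rho_m)\le n^{-c}$. The value $p=\lceil\delta'^{-1/k}\rceil$ is admissible, since $p\le2m^{\gamma/(\gamma+k\nu)}$. Lemmas 3.1 b) and 3.2 b), with (5), give
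$$
s\le C\big(p^{1/2-k}+C_1\sqrt p\,\delta'+\Lambda\delta'\big)\le C\delta'^{\,1-1/(2k)}\le n^{-c}. \tag{8}
$$
By (2), the selected partition has $\Lambda\le D\le Cm\Lambda^{-20}$ and satisfies $s\sqrt{D/m}\le Ch^{\gamma'}$. If $l<K$, then also $h\le h_0$.

*Stages $1\le l<K$.* Decompose $w=\varrho_0+\varrho_1u+w^\perp$, where $w^\perp$ is orthogonal to $1$ and $u$ on $T$. Then $|\varrho_0|+|\varrho_1|\le Cs$. By (4),
$$
z=\alpha_*u+\beta_*-w^\perp,
$$
where $\alpha_*=\alpha_0-\varrho_1$ and $\beta_*$ is a number. Since $\mathbb E\xi_{ij}$ is an affine function of $u_i$, we have on $\Delta_j$
$$
\frac Dm\sum_{i\in T}\xi_{ij}w_i^\perp=G(w)-\varrho_0G(1)-\varrho_1G(u). \tag{9}
$$
By Lemma 3.2, the function in (9) has $[\,\cdot\,]$-norm at most $Ch^\gamma$. We use this for $(g_1,g_2)=(1,0)$ and $(\theta,\sigma)$, which correspond to the regressors $1$ and $Y_i$.

By (6) and (7), the Gram matrix of $(Y_i,1)$ in each cell, multiplied by $D/m$, has eigenvalues between $c$ and $C$. Moreover,
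$$
z_i=\alpha_*(Y_i-\theta_j)/\sigma_j+\beta_*+O\big(h^\gamma(1+|u_i|)\big)-w_i^\perp .
$$
The fitted coefficients thus differ from $(\alpha_*/\sigma_j,\ \beta_*-\alpha_*\theta_j/\sigma_j)$ by at most $Ch^\gamma$ plus a constant times the two quantities (9). For the new standardization, it follows that
$$
[\alpha-\alpha_*]+[\beta-\beta_*]\le Ch^\gamma=C\delta_l .
$$
This constant does not involve $C_1$, so it determines the choice of $C_1$. The mean $\alpha_0$ changes by at most $C(s+h^\gamma)\le n^{-c}$. This proves (5).

*The recursion.* Let $y_l=\max(1,\delta_l/\rho_{m_l})$. Since $\rho_{m_{l-1}}\le C\rho_{m_l}$, the bound (8) gives
$$
s^2/m\le Cy_{l-1}^2/J_m. \tag{10}
$$
The second term in (2) is $o(\rho_m^{1/\gamma})$. Hence $y_l\le Cy_{l-1}^{2\gamma/(2\gamma+\nu)}$ for $l<K$. As $y_0\le n^C$ and $K\asymp\sqrt\Lambda$, we obtain $y_{K-1}\le C$. At the last stage, (2) and (10) then give $h\le CJ_n^{-1/(2\gamma_\theta+\nu)}$.

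*Stage $K$.* Here $\tau=\alpha/\sigma$ lies between $c$ and $C$. By (4),
$$
Y_i^*-\theta(X_i)=\tau(X_i)^{-1}\big\{w_i^\circ+\tilde\alpha(X_i)u_i+(\hat\beta-\beta_0-\bar\zeta)\big\}.
$$
By (6), each cell contains of order $m/D$ observations. We bound the cell averages of the three terms.

- The first is controlled by $G(w)-\bar wG(1)$ with $(g_1,g_2)=(1/\tau,0)$.
- For the second, apply Lemma 3.2 a) with $(g_1,g_2)=(0,\tilde\alpha/(\tau\Lambda\delta))$ and $y\equiv\Lambda\delta\le s$. The remaining mean is at most $Cs|\bar u|\le Cs\sqrt{\Lambda/m}$.
- For the third, $\hat\beta-\beta_0-\bar\zeta=\alpha_0L_m+\sum_i(W_i-1/m)\zeta_i$. Since $|\zeta_i|\le\Lambda\delta(1+|u_i|)$, Hoeffding's inequality bounds the last sum by $Cs\sqrt{\Lambda/m}$.

Since $D\ge\Lambda$ and $s\sqrt{D/m}\le Ch^{\gamma_\theta}$, we conclude that w.o.p.
$$
\hat\theta-\theta=R_1+R_2,\qquad [R_1]\le Ch^{\gamma_\theta},\qquad\|R_2\|_\infty\le C|L_m|. \tag{11}
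$$
Both assertions follow from (11), the bound on $h$ and Lemma 3.1. After truncation, the exceptional event contributes at most $4A^2n^{-q}$ to the risk, with $q$ arbitrary. ∎

### 3.2. Minimax lower bounds

Let
$$
\mathcal R_n=\inf_{\tilde\theta}\ \sup_{(\theta,\sigma)\in\Theta}\big(\mathbb E\|\tilde\theta-\theta\|_2^2\big)^{1/2},
$$
where the estimators may depend on $\mu$ and on the law of the errors. For $t>0$, put
$$
I(t)=\frac1\pi\int_0^\pi\frac{d\lambda}{f(\lambda)+t}.
$$
By Kolmogorov's formula, $1/I(t)$ is the variance of the interpolation error after white noise of variance $t$ is added to $(u_i)$. Let $J_n^f$ be the solution $J$ of
$$
J=n\,I\big(J^{-2\gamma/(2\gamma+\nu)}\big). \tag{12}
$$
With $\rho=J^{-\gamma/(2\gamma+\nu)}$, this equation reads $n\rho^2I(\rho^2)=\rho^{-\nu/\gamma}$. The left side increases with $\rho$ and the right side decreases, so the solution exists and is unique.

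**Theorem 3.2.**

Assume (H1) and (H5). For large $n$,
$$
\mathcal R_n\ge c\,(J_n^f)^{-\gamma_\theta/(2\gamma_\theta+\nu)} .
$$

**Proof:**

Write $J=J_n^f$, and let $\rho$ be as above. We have $J\ge cn$ and $n^{-\gamma/\nu}\le\rho\le n^{-c}$.

*The directions of weak noise.* Let $\Sigma$ be the covariance matrix of $u=(u_1,\dots,u_n)$. The Cauchy–Schwarz inequality in the spectral domain gives $y_i^2\le I(t)\,y^\top(\Sigma+t)y$ for all $y\in\mathbb R^n$. Therefore
$$
\big((\Sigma+t)^{-1}\big)_{ii}\le I(t). \tag{13}
$$
By (H5), $tI(t)\le Ct^\varkappa$. If $t$ is the smallest eigenvalue of $\Sigma$, summing (13) gives $1/2\le ntI(t)$. Hence $\|\Sigma^{-1}\|\le n^C$.

Let $V$ be the $n\times M$ matrix of orthonormal eigenvectors of $\Sigma$ with eigenvalues at most $\rho^2$. Denote its rows by $v_i^\top$. Put $z=\Sigma^{-1}u$, and let $z^\perp$ be the part of $z$ orthogonal to the columns of $V$. By (13),
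$$
\|v_i\|^2\le2\rho^2I(\rho^2)\le n^{-c},\qquad M\le2\rho^{-\nu/\gamma},\qquad \mathbb E(z_i^\perp)^2\le2J/n. \tag{14}
$$
If $M=0$, the terms below that involve $V$ are omitted.

*The prior.* Fix two disjoint balls $S'$ and $S''$ of $S$. In either ball, and for small $h$, (H1) provides of order $h^{-\nu}$ disjointly supported tents $(1-d(\cdot,x)/h)_+$. Pair them and take weighted differences. This gives $D\asymp h^{-\nu}$ disjointly supported functions $\phi_j$ with
$$
|\phi_j|\le1,\qquad\int\phi_j\,d\mu=0,\qquad\int\phi_j^2\,d\mu\asymp1/D .
$$
A combination with coefficients bounded by $\delta$ has increments at most $C\delta\min(1,d(x,x')/h)$.

Let $\Phi=(\phi_1,\dots,\phi_D)^\top$ be such a system in $S'$ with $h=\rho^{1/\gamma}/Q$, where $Q$ is a large constant. Then $M/D\le CQ^{-\nu}$. Let $b_1,\dots,b_D$ be independent with density $\delta^{-1}\cos^2(\pi t/2\delta)$ on $[-\delta,\delta]$, where $\delta=ch^\gamma$. Denote their joint density by $\Pi$.

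Let $\chi_1,\dots,\chi_{D_1}$ be such a system in $S''$ with $h_1=J^{-1/(2\gamma_\theta+\nu)}$. Give it independent coefficients $t_j$ with the same type of density and amplitude $ch_1^{\gamma_\theta}$. We distinguish two cases.

- If $\gamma_\sigma\le\gamma_\theta$, put $\iota=1$, $\theta=\sum t_j\chi_j$ and $\sigma=1/(1+b^\top\Phi)$.
- Otherwise, put $\iota=0$, $\theta=\sum t_j\chi_j+b^\top\Phi$ and $\sigma=1$.

For small $c$, these pairs belong to $\Theta$. In both cases
$$
Y_i=\sum_jt_j\chi_j(X_i)+\eta_i,\qquad u=\eta+\mathbf Bb .
$$
The $i$-th row of $\mathbf B$ is $\eta_i\Phi(X_i)^\top$ if $\iota=1$, and $-\Phi(X_i)^\top$ if $\iota=0$. In particular, $\mathbf B$ is a function of $(X,\eta)$.

Put $\tau_i=1+\iota b^\top\Phi(X_i)\in[1/2,2]$ and $\Psi_i=\Phi(X_i)/\tau_i$. Given $(u,b)$, the $\Psi_i$ are i.i.d. The disjoint supports and the centring of the $\phi_j$ give
$$
\|\Psi_i\|\le2,\qquad\mathbb E\|\Psi_i\|^2\ge c,\qquad\|\mathbb E\Psi_i\Psi_i^\top\|\le C/D,\qquad\|\mathbb E\Psi_i\|\le C\iota\delta/\sqrt D, \tag{15}
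$$
with constants independent of $Q$.

The next lemma says that varying $b$ moves the errors in all directions of weak noise.

**Lemma 3.3.**

Let $Z=\mathbf B^\top V$. If $Q$ is large enough, there is $c_0>0$ such that the event $\mathcal G=\{Z^\top Z\succeq c_0\,\mathrm{Id}\}$ holds w.o.p.

**Proof:**

We have $Z=\sum_i\Psi_i\omega_i^\top$, where $\omega_i=u_iv_i$ if $\iota=1$, and $\omega_i=-v_i$ if $\iota=0$. We claim that w.o.p.
$$
\max_i\|\omega_i\|\le n^{-c},\qquad\Big\|\sum_i\omega_i\omega_i^\top-\mathrm{Id}\Big\|\le\frac12. \tag{16}
$$
In view of (14), only the second bound for $\iota=1$ needs proof. Let $u'$ be an independent copy of $u$. Then $u_i^2-u_i'^2=2g_ig_i'$, where $g,g'=(u\pm u')/\sqrt2$ are independent copies of $u$. By Jensen's inequality, for fixed $q\ge2$,
$$
\mathbb E\Big\|\sum_i(u_i^2-1)v_iv_i^\top\Big\|^q\le\mathbb E\Big\|2\sum_ig_ig_i'v_iv_i^\top\Big\|^q .
$$
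Since $\Sigma\preceq A\,\mathrm{Id}$, replacing $g$ by i.i.d. $N(0,A)$ variables can only increase the right side. The matrix Khintchine inequality, given $g'$, bounds the result by $(C_q\Lambda\max_i\|v_i\|)^q$. Markov's inequality now proves (16).

Condition on $(u,b)$ satisfying (16). Put $\psi_i=\Psi_i-\mathbb E\Psi_i$ and $Z_0=\sum_i\psi_i\omega_i^\top$. Since $\|V^\top u\|\le C\sqrt{M\Lambda}$ w.o.p., (15) gives $\|Z-Z_0\|=o(1)$. Next,
$$
Z_0^\top Z_0=\sum_i\|\psi_i\|^2\omega_i\omega_i^\top+\sum_{i\ne j}\langle\psi_i,\psi_j\rangle\omega_i\omega_j^\top .
$$
By (15), (16) and the matrix Bernstein inequality, the first sum is at least $c\,\mathrm{Id}$ w.o.p., with $c$ independent of $Q$.

By (T2), to bound the second sum it suffices to bound
$$
Z_0^\top Z_0'-\sum_i\langle\psi_i,\psi_i'\rangle\omega_i\omega_i^\top,
$$
where primes denote an independent copy. The subtracted sum is $o(1)$ by the matrix Bernstein inequality. By (T4) with $v=C/D$, we have $\|Z_0'\|\le C$.

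Given $Z_0'$, the $M\times M$ matrix $Z_0^\top Z_0'=\sum_i\omega_i\psi_i^\top Z_0'$ is again a sum of independent centred matrices. Its summands have norm at most $Cn^{-c}$, and we may take $v=C/D$. A second application of (T4) bounds its norm by
$$
C\sqrt{M/D}+o(1)\le CQ^{-\nu/2}+o(1).
$$
Taking $Q$ large proves the lemma. Only one failure exponent $q$ is needed below, and $Q$ is fixed after it. ∎

Given $X$, the pair $(\eta,b)$ has density
$$
p_X(\eta,b)=\Pi(b)\,\varphi_\Sigma(\eta+\mathbf Bb)\prod_i\tau_i,
$$
where $\varphi_\Sigma$ is the density of $u$. Let $\ell=\nabla_\eta\log\int p_X(\eta,b)\,db$ be the score of $\eta$ after $b$ has been integrated out.

**Lemma 3.4.**

We have $\mathbb E\|\ell\|^2\le CJ$.

**Proof:**

Differentiation gives $\ell_i=-\mathbb E(\tau_iz_i\mid X,\eta)$ and
$$
\nabla_b\log p_X=F-ZV^\top z,\qquad F=\nabla\log\Pi+\iota\sum_i\Psi_i-\mathbf B^\top z^\perp .
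$$
On $\mathcal G$, put $H=V(Z^\top Z)^{-1}Z^\top$. This matrix has rank $M$ and norm at most $C$. Solving for $V^\top z$, we obtain
$$
z=z^\perp+HF-H\nabla_b\log p_X .
$$
Both $\mathcal G$ and $H$ depend only on $(X,\eta)$. Since $\Pi$ vanishes on the boundary of its support, integration by parts in $b$, at fixed $(X,\eta)$, gives
$$
\mathbb E(\tau_i\nabla_b\log p_X\mid X,\eta)=-\iota\Phi(X_i).
$$
Consequently, on $\mathcal G$,
$$
-\ell_i=\mathbb E\big(\tau_i(z^\perp+HF)_i\mid X,\eta\big)+\iota\,(H\Phi(X_i))_i .
$$
The sum of squares of the last terms is at most $\operatorname{tr}HH^\top\le CM$. Hence
$$
\mathbb E\|\ell\|^2\mathbb I_{\mathcal G}\le C\big(\mathbb E\|z^\perp\|^2+\mathbb E\|F\|^2+M\big). \tag{17}
$$
By (14), the first and last terms are at most $CJ$. Also,
$$
\mathbb E\|\nabla\log\Pi\|^2=\pi^2D/\delta^2\le C\rho^{-2-\nu/\gamma}=CJ .
$$

The rest of $F$ equals $\sum_i\Psi_iy_i$, where $y_i=1-u_iz_i^\perp$ if $\iota=1$, and $y_i=z_i^\perp$ if $\iota=0$. Conditioning on $(u,b)$ and using (15), we get
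$$
\mathbb E\Big\|\sum_i\Psi_iy_i\Big\|^2\le4\sum_i\mathbb Ey_i^2+\frac{C\iota}{D}\,\mathbb E\Big(\sum_iy_i\Big)^2 .
$$
By (14) and Gaussianity, $\sum_i\mathbb Ey_i^2\le C(n+J)$. If $\iota=1$, then $\sum_iy_i=n-u^\top z^\perp$, and $u^\top z^\perp$ is chi-squared with $n-M$ degrees of freedom. Thus $\mathbb E(\sum_iy_i)^2\le M^2+2n$. It follows that (17) is at most $CJ$.

Finally, $\|\Sigma^{-1}\|\le n^C$ and Lemma 3.3 give
$$
\mathbb E\|\ell\|^2\mathbb I_{\mathcal G^c}\le4\big(\mathbb E\|z\|^4\,\mathbb P(\mathcal G^c)\big)^{1/2}\le1 . \qquad ∎
$$

After $b$ is integrated out, the Fisher information for $t_j$ is $\mathbb E\big(\sum_i\chi_j(X_i)\ell_i\big)^2$. Condition on $u$, on $b$, on the set of indices with $X_i\in S''$, and on the remaining covariates. Then $\ell$ is fixed, because $\Phi$ vanishes on $S''$. The $\chi_j(X_i)$ are independent and centred, with variance at most $C/D_1$. By Lemma 3.4, the information is at most
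$$
CJ/D_1\le Ch_1^{-2\gamma_\theta}.
$$
The Fisher information of the prior of $t_j$ is of the same order. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk from below by the reciprocal of the sum of these two informations. Every estimator of $t_j$ therefore has Bayes risk at least $ch_1^{2\gamma_\theta}$.

The $\chi_j$ are orthogonal, with squared norms of order $1/D_1$. Bessel's inequality gives $\mathcal R_n^2\ge ch_1^{2\gamma_\theta}$, which is the claim. ∎

The two bounds meet for power-type zeros.

**Theorem 3.3.**

Assume (H1). Let the errors be Gaussian with
$$
f(\lambda)\asymp\prod_{j=0}^{j_0}|\lambda-\lambda_j|^{2k_j}\quad\text{on }[0,\pi],
$$
where $0=\lambda_0<\dots<\lambda_{j_0}\le\pi$, all $k_j\ge0$, and $k=\max_jk_j>1/2$. Then
$$
\mathcal R_n\asymp n^{-\frac{\gamma_\theta}{2\gamma_\theta+\nu}\cdot\frac{2\gamma+\nu}{\gamma/k+\nu}}+n^{-k_0-1/2},\qquad\gamma=\min(\gamma_\theta,\gamma_\sigma).
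$$
The truncated estimator of Section 2 attains this rate without knowledge of $f$.

**Proof:**

Assumptions (H3)–(H5) hold, so Theorem 3.1 gives the upper bound. Integration near the zeros gives $I(t)\le Ct^{1/(2k)-1}$ for $t\le1$. By (12), $J_n^f\le CJ_n$, and Theorem 3.2 gives the first term of the lower bound.

For the second term, take $\sigma\equiv1$ and compare $\theta\equiv0$ with $\theta\equiv t$. The Kullback divergence is $t^2\mathbf 1^\top\Sigma^{-1}\mathbf 1/2$. By the two-point bound, it suffices to show that $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le Cn^{2k_0+1}$.

This quantity is the supremum of $P(1)^2$ over real polynomials of degree less than $n$ with $\pi^{-1}\int_0^\pi|P(e^{i\lambda})|^2f(\lambda)\,d\lambda\le1$. For such a polynomial, put
$$
\tilde P(x)=P(x)\prod_{j\ge1}(1-2x\cos\lambda_j+x^2)^{\lceil k\rceil}.
$$
The function $(1-x)^{k_0}\tilde P(x)$ has norm at most $C$ in the Hardy space $H^2$ of the unit disc. Hence $|\tilde P|\le Cn^{k_0+1/2}$ on the circle of radius $1-1/n$. Since $\deg\tilde P\le n+C$, the maximum principle applied to $\tilde P(x)/x^{\deg\tilde P}$ outside that circle gives the same bound at $x=1$. Finally, $|P(1)|\le C|\tilde P(1)|$, because $\lambda_j\ne0$ for $j\ge1$. ∎

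Since $\|\cdot\|_2\le\|\cdot\|_\infty$, the uniform rate of Theorem 3.1 is within a factor $\sqrt{\log n}$ of the minimax lower bound for these errors.

## 4. Applications

### 4.1. Moving average errors

Assumption (H1) holds for a projection semi-metric based on $\nu$ fixed components, when the scores have a density bounded above and below on a cube.

Theorem 3.3 covers every stationary Gaussian ARMA process whose moving average polynomial has a root on the unit circle. Here $k$ is the largest multiplicity of such a root, and $k_0$ is the multiplicity of the root 1. Ordinary and seasonal differences of white noise have $k=k_0=1$. Running means have $k=1$ and $k_0=0$. For finite moving averages, the strong mixing coefficients of $(X_i,Y_i)$ vanish beyond a fixed lag.

The table gives $\mathcal R_n$ for $\nu=\gamma_\theta=1$.

| Gaussian errors | $\gamma_\sigma=1/2$ | $\gamma_\sigma=1$ |
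|---|---|---|
| Independent | $n^{-1/3}$ | $n^{-1/3}$ |
| First differences or running means | $n^{-4/9}$ | $n^{-1/2}$ |
| Second differences | $n^{-8/15}$ | $n^{-2/3}$ |

### 4.2. The cost of an unknown scale

Suppose that a zero of highest order lies at frequency zero, that is, $k_0=k$. Then $J_n\le n^{2k}$, so the second term of $r_n$ is negligible. The next result shows that the loss for $\gamma_\sigma<\gamma_\theta$ disappears when the scale is known.

**Proposition 4.1.**

Assume (H1)–(H4) with $k_0=k$, and suppose that $\sigma$ and $k$ are known. For every $\gamma_\sigma$, some estimator satisfies
$$
\sup_\Theta\mathbb E\|\tilde\theta-\theta\|_2^2\le Cn^{-2\gamma_\theta/(\gamma_\theta/k+\nu)} .
$$

**Proof:**

Run the procedure with $\gamma$ replaced by $\gamma_\theta$, and add the constraint $h^{\gamma_\theta}\ge\rho_m$ to (2). After each stage, put $\tau=1/\sigma$ and $\kappa=-\tilde\theta/\sigma$. Here $\tilde\theta$ is the cell mean of the responses at stage 0, and the output of step 5 at every later stage. Then $\alpha\equiv1$ and $\beta=(\theta-\tilde\theta)/\sigma$.

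Lemmas 3.1 and 3.2 a) give (5) at stage 0. At later stages, w.o.p.,
$$
|L_m|\le C\sqrt\Lambda\,m^{-k-1/2}\le\rho_m\le h^{\gamma_\theta}.
$$
Thus (11) propagates (5). The recursion (10) is unchanged, and truncation of the last estimate gives the result. ∎

## 5. Conclusion

For i.i.d. covariates with polynomial small ball probabilities, and the Gaussian errors of Theorem 3.3, the minimax $L^2$ rate is Stone's rate at an effective sample size $J_n\gg n$, plus a term for the overall level. The effective sample size is set by the highest-order spectral zero and by the rougher of the regression and scale functions. It is attained without knowledge of the spectrum.

We have not determined the exact power of the logarithm in the uniform rate, and the constants in our estimator were chosen for the proof rather than for use at moderate sample sizes. Dependent covariates and unknown Lipschitz orders remain to be treated. It is also open how much of the gain survives heavy tails or outliers, where the linear interpolation would have to be replaced by a robust one.
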